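# V-nobs: The Sharp Price of Joint Fairness and Robustness in Distributed Learning on Heterogeneous Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

An egalitarian learner has to listen to its worst-served users, and a Byzantine-robust learner has to doubt them. We determine what this conflict costs in binary classification with one shared model, arbitrary local distributions, and any hypothesis class of VC dimension $d$. Suppose that up to $\alpha m$ of $m$ users are Byzantine and that $\beta m$ honest users may be left out, where $\beta>\alpha$. Every other honest user must receive test error at most $\rho\cdot\mathrm{OPT}+\varepsilon$, where $\mathrm{OPT}$ is the best worst-user error in the class. We prove that the sample complexity has a sharp threshold at
$$\rho^*=\frac{\beta}{\beta-\alpha}.$$
For every $\rho>\rho^*$, a new algorithm called V-nobs uses $\tilde O((d+m)/\varepsilon)$ samples, which is the rate of fault-free realizable learning up to logarithms. It applies norm-based screening to the votes of an ensemble, centered at a carefully chosen member. For every $\rho<\rho^*$, any protocol needs $\alpha^{-\Omega(1)}d/\varepsilon$ samples as $\alpha\to0$ with $\alpha/\beta$ fixed. When $\rho-1$ is a small constant multiple of $\alpha/\beta$, the overhead reaches its largest possible order $1/\alpha$. Neither fairness alone nor robustness alone causes such an overhead. The algorithm extends to all $q$-FFL objectives.

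## 1 Introduction

In distributed learning, a server trains a model on data held by many users. The statistical benefit is that users share the cost of learning: $m$ users need roughly $d+m$ samples in total instead of $dm$, even if their distributions differ arbitrarily [5].

Two further requirements are common. Egalitarian fairness asks that the model serve its worst-off users well [2, 3]. Byzantine robustness asks that training survive users who lie. These goals compete, since an unusual honest user looks like an attacker [4]. Zhou, Xu, Wang and Tian [1] organized this conflict around three questions, which we take up here.

The first question concerns *the source of the difficulty*. In [1] it is attributed to heterogeneity. Indeed, attackers can contradict a small honest group, so about $\alpha m$ honest users may have to be given up. We show that a second obstacle remains after this concession. The server can then be almost perfectly fair to everyone else, but only by giving up much of the statistical benefit of collaboration.

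The second question is *whether both properties can be certified*. The H-nobs algorithm of [1] applies norm-based screening (NBS) to the gradients of a fair objective. Its error floor grows with an assumed uniform bound on gradient dissimilarity. We seek a guarantee on the users' test errors without any similarity assumption.

The third question is *how much fairness must be lost*. It was studied experimentally in [1]. We answer it with an exact constant for max-min fairness.

**Our contributions.** We show that a sample-efficient server must inflate the optimal worst-user error by the factor $\beta/(\beta-\alpha)$, and need not inflate it by more. For example, exempting twice as many honest users as there are attackers costs a factor of $2$, and exempting eleven times as many costs a factor of $1.1$. The results are as follows.

- V-nobs attains every ratio above $\rho^*$ with an overhead logarithmic in $1/\alpha$. It works for all $0<\alpha<\beta<1$, does not know $\mathrm{OPT}$, and outputs a numerical certificate (Theorem 1).
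- Every ratio below $\rho^*$ forces an overhead polynomial in $1/\alpha$, even for adaptive protocols that output arbitrary randomized classifiers. Logarithmically many Byzantine users suffice for this (Theorem 2).
- For $1<\rho\le1+\alpha/(800\beta)$, the overhead in large systems is $1/\alpha$ up to logarithms. Adaptive sampling is then essentially no better than uniform sampling (Theorem 3).

## 2 Related work

### 2.1 Fairness in federated learning

Agnostic federated learning [3] minimizes the largest local loss, and $q$-FFL [2] interpolates between the average and the maximum. The sample complexity of the max-min goal is the subject of collaborative, or multi-distribution, learning [5–9]. When all users are honest, any fixed ratio $\rho>1$ is attainable with logarithmic overhead [6]. Even $\rho=1$ needs only $\tilde O((d+m)/\varepsilon^2)$ samples [8]; see also [9]. So the fault-free problem has no threshold above $1$. Our algorithm builds on the test-and-double scheme of [6, 7] and caps its weights in the spirit of smooth boosting [18].

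### 2.2 Byzantine-robust techniques

Robust gradient aggregation has an unavoidable error floor under heterogeneity, and methods matching this floor are known [13, 14]. NBS for gradients appears in [15]. Combinations with fairness include personalization [4], H-nobs [1], and the recent update rules FUSE [16] and FairMean [17].

The closest statistical work is by Qiao [10]. In the realizable case, he gives every honest user a *personalized* classifier with overhead $O(\alpha m+\log m)$ and proves this optimal. He also shows that a shared classifier cannot serve all honest users. Our Lemma 2 adapts his union bound over subsets of users. Deng and Qiao [11] treat personalized learning with several labeling functions, and Konstantinov et al. [12] treat honest sources with a common distribution. To our knowledge, the optimal approximation ratio for a shared classifier with Byzantine users has not been determined before.

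## 3 Proposed framework

### 3.1 Basic setting

**Data.** A server interacts with $m$ users. Each honest user $i$ has an arbitrary distribution $\mathcal D_i$ on $\mathcal X\times\{0,1\}$ and answers each request with a fresh sample. The server chooses its requests adaptively, as in [5–11].

The output is one randomized classifier $p:\mathcal X\to[0,1]$, where $p(x)$ is the probability of predicting $1$. Its test error for user $i$ is
$$\ell_i(p)=\mathbb E_{(x,y)\sim\mathcal D_i}|p(x)-y|.$$
The benchmark is a known class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $d$, satisfying the usual measurability conditions.

**Byzantine attack.** A fixed unknown set $\mathcal B$ of at most $f=\alpha m$ users is Byzantine, where $f\ge1$. The remaining users form the set $\mathcal M$. Byzantine users may collude and answer arbitrarily, knowing all distributions and everything that has happened so far.

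**Fairness goal.** For $v\in\mathbb R_{\ge0}^m$, the $q$-FFL objective in norm form is
$$\Psi_q(v)=\Big(\frac1m\sum_{i=1}^m v_i^{q+1}\Big)^{1/(q+1)}\quad(0\le q<\infty),\qquad \Psi_\infty(v)=\max_i v_i .$$
For $S\subseteq\mathcal M$, let $\ell_S(p)$ be the vector with entries $\ell_i(p)$ on $S$ and zeros elsewhere. Put $\mathrm{OPT}=\inf_{h\in\mathcal H}\Psi_q(\ell_{\mathcal M}(h))$.

Fix $\beta\in(\alpha,1)$, and write $k=\beta m$ and $r=\alpha/\beta$. A classifier $p$ is **$(\rho,\varepsilon)$-fair** if some set $L\subseteq\mathcal M$ with $|L|\le k$ satisfies
$$\Psi_q\big(\ell_{\mathcal M\setminus L}(p)\big)\le\rho\cdot\mathrm{OPT}+\varepsilon. \tag{1}$$
For $q=\infty$, this says that all but $k$ honest users have error at most $\rho\cdot\mathrm{OPT}+\varepsilon$.

Exemptions are necessary. If two groups of $\lfloor f\rfloor$ users report opposite labels on the same point, either group could be the honest one (compare [10]).

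Let $N^*$ be the least $N$ with the following property: for every $\mathcal H$ of VC dimension at most $d$, some protocol makes at most $N$ requests and achieves (1) with probability at least $3/4$ on every instance. The *overhead* is $N^*$ divided by $d/\varepsilon$.

### 3.2 Proposed algorithm

V-nobs has two components: a screening rule for votes, and a boosting procedure that produces the voters.

**Anchored norm-based screening.** Ordinary NBS discards the vectors farthest from the origin. We discard the votes farthest from an *anchor* vote. A much smaller amount is also discarded at the near end.

---

**Algorithm 1** Anchored Norm-Based Screening

**Input:** votes $z_1,\dots,z_T\in\{0,1\}$, anchor $z_0\in\{0,1\}$, fractions $0\le\sigma\le\theta$ with $\theta+\sigma<1$
**Output:** $G=\mathbf{Screen}(z_0;z_1,\dots,z_T)$

1. Give each vote mass $1/T$, and sort the votes by $|z_t-z_0|$.
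2. Remove mass $\theta$ from the far end and mass $\sigma$ from the near end, splitting votes if needed.
3. Return the average of what remains.

---

If $v$ is the mean vote and $\mathrm{clip}$ is the projection onto $[0,1]$, then
$$G=\mathrm{clip}\left(\frac{v-\theta+(\theta-\sigma)z_0}{1-\theta-\sigma}\right). \tag{2}$$

**Capped boosting.** For a constant $\kappa\in(0,1/10]$, set
$$\lambda=\kappa^2,\quad \delta=(1+6\kappa)r,\quad \sigma=3\kappa,\quad \theta=\delta+3\kappa,\quad T=\Big\lceil\frac{\ln(1/\alpha)}{\lambda}\Big\rceil,\quad \varepsilon_0=\frac{\varepsilon}{2\rho}.$$
Let $\Lambda$ be the grid $\varepsilon_0,\ (1+\lambda)\varepsilon_0,\ (1+\lambda)^2\varepsilon_0,\dots$, ending at its first element that is at least $1$.

In each round, the server proposes a hypothesis $h$ and a vector $b\in\Lambda^m$ of error budgets. User $i$ **rejects** $(h,b)$ if $h$ misclassifies more than $(1+\lambda)b_in_i$ of the $n_i\ge0$ training samples that $i$ supplied in this round. The constant $\kappa$ and the sample sizes $R,R'$ are specified in Appendix C.

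---

**Algorithm 2** V-nobs

For each $\tau\in\Lambda$, in increasing order:

1. Set $w_{i,1}=\alpha$ for every user $i$.
2. For $t=1,\dots,T$:
   - **Sample.** Draw $R$ users independently, with probabilities proportional to $w_{i,t}$. Request one training sample per draw.
   - **Select.** Find $h_t\in\mathcal H$ and $b_t\in\Lambda^m$ with $\Psi_q(b_t)\le\tau$ and $\sum_i w_{i,t}c_{i,t}\le(1+\lambda)f$. Here $c_{i,t}\in\{0,1\}$ indicates that $i$ rejects $(h_t,b_t)$. If no such pair exists, move on to the next $\tau$.
   - **Test.** Request $R'$ fresh samples from every user. Set $a_{i,t}=1$ if the empirical error of $h_t$ for user $i$ exceeds $(1+\lambda)^3b_{i,t}$, and $a_{i,t}=0$ otherwise.
   - **Update.** Set $w_{i,t+1}=(1-\lambda)\min\{1,(1+a_{i,t})w_{i,t}\}$.
3. Put $s_i=\frac1T\sum_t w_{i,t}c_{i,t}$ and $A=\{i:\kappa<s_i\le\delta\}$.
4. Choose the round $t^*$ that minimizes $\sum_{i\in A}\big(w_{i,t}c_{i,t}+(1-w_{i,t})a_{i,t}\big)$.
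5. Return $p(x)=\mathbf{Screen}(h_{t^*}(x);h_1(x),\dots,h_T(x))$ and the certificate $\hat\tau=\rho\tau/(1+\lambda)^2$.

---

The cap limits the total Byzantine weight to $f$. The decay factor $1-\lambda$ keeps the total weight at $O(f)$, which keeps each round cheap. The score in Step 4 handles attackers who accept a hypothesis during training and complain about it during testing. Counting test complaints alone would let them spend their influence twice.

## 4 Sample complexity analysis

We first state two properties of the algorithm's components, then give three main theorems, and finally discuss their meaning.

### 4.1 Preliminaries

Lemma 1 plays the role that the screening inequality of [1] plays for gradients. It is proved in Appendix A.

**Lemma 1.** *Let $y\in\{0,1\}$, let $\Gamma\subseteq\{1,\dots,T\}$ be nonempty, and put $\bar e=\frac1{|\Gamma|}\sum_{t\in\Gamma}|z_t-y|$. The output of Algorithm 1 satisfies*
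$$|G-y|\le\frac{(1-\theta)\bar e+(\theta-\sigma)|z_0-y|}{1-\theta-\sigma}\qquad\text{if }|\Gamma|\ge(1-\theta)T, \tag{3}$$
$$|G-y|\le\frac{(1-\sigma)\bar e}{1-\theta-\sigma}\qquad\text{if }|\Gamma|\ge(1-\sigma)T. \tag{4}$$

Thus a user is protected if the anchor and a $1-\theta$ fraction of the voters suit it. A user suited by nearly all voters is protected whatever the anchor does.

Lemma 2 says that rejections are reliable in aggregate, although a single user may supply far fewer than $d$ samples. It is proved in Appendix B.

**Lemma 2.** *Let $\lambda\le1/100$ and $\zeta'\in(0,1/2)$. Let $w\in(0,1]^m$ have total weight at most $W$, where $W\ge f$, and put $\chi=\lambda f\varepsilon_0/(|\Lambda|W)$. Perform the Sample step with*
$$R\ge C\,\frac{(d+m)\ln(1/\chi)+\ln(1/\zeta')}{\lambda^2\chi},$$
*where $C$ is a universal constant. With probability at least $1-\zeta'$, the following hold for all $h\in\mathcal H$ and $b\in\Lambda^m$.*

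*(a) The honest users who reject $(h,b)$ although $\ell_i(h)\le b_i$ have total weight at most $\lambda f$.*

*(b) The honest users who do not reject $(h,b)$ although $\ell_i(h)>(1+\lambda)^2b_i$ have total weight at most $\lambda f$.*

### 4.2 Main theorems

**Above the threshold.** Define
$$\rho_q=\Big(1+\frac\alpha\beta\Big)^{1/(q+1)}\frac{\beta}{\beta-\alpha},\qquad\text{so that }\rho_\infty=\rho^*.$$
Theorem 1 is proved in Appendix C.

**Theorem 1.** *Let $q\in[0,\infty]$, $\eta>0$, $\rho=(1+\eta)\rho_q$ and $\varepsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, Algorithm 2 returns $p$ and $\hat\tau$ such that*
$$\Psi_q\big(\ell_{\mathcal M\setminus L}(p)\big)\le\hat\tau\le\rho\cdot\mathrm{OPT}+\varepsilon$$
*for some $L\subseteq\mathcal M$ with $|L|\le\beta m$. The number of samples is*
$$O\left(\frac{d+m\log(2m/\zeta)}{\varepsilon}\cdot\log\frac2\alpha\cdot\log^3\frac2\varepsilon\right),$$
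*where the constant depends only on $r$ and $\eta$.*

**Below the threshold.** For max-min fairness, no smaller ratio is attainable at a comparable cost. Theorem 2 is proved in Appendices D and E.

**Theorem 2.** *Let $q=\infty$, $r\in(0,1)$ and $1\le\rho<\rho^*=1/(1-r)$. There is a constant $c=c(r,\rho)>0$ such that, whenever $\alpha,\varepsilon\le c$ and $\min\{\alpha m,d\}\ge\ln(1/\alpha)$,*
$$N^*\ge\alpha^{-c}\cdot\frac d\varepsilon .$$

**Further below the threshold.** The exponent reaches its maximum while the ratio is still bounded away from $1$. Theorem 3 is proved in Appendices D and F.

**Theorem 3.** *Fix $r\in(0,1)$.*

*(i) For every $q$ and every fixed $\rho>1$, sampling users uniformly gives*
$$N^*=O\Big(\frac{d+m}{\alpha\varepsilon}\log^2\frac{2}{\alpha\varepsilon}\Big).$$

*(ii) Let $q=\infty$ and $1\le\rho\le1+r/800$. There is a constant $c=c(r)>0$ such that, whenever $\alpha,\varepsilon\le c$ and $m,d$ are large enough in terms of $\alpha$ and $r$,*
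$$N^*\ge\frac{c\,d}{\alpha\varepsilon}.$$

**Observations.** Fix $q=\infty$, $r$, $\rho$ and a small $\varepsilon$. Let $\alpha\to0$, with $m$ large and $d\ge m\log m$. The theorems give the following picture.

| Ratio | Overhead |
|---|---|
| $\rho>\beta/(\beta-\alpha)$ | $O(\log(1/\alpha))$ |
| $1<\rho<\beta/(\beta-\alpha)$ | $\alpha^{-\Theta(1)}$ |
| $1<\rho\le1+\alpha/(800\beta)$ | $\alpha^{-1+o(1)}$ |

The same threshold governs $q$-FFL once $q$ is a large multiple of $\log(1/\alpha)$. On the one hand, $\rho_q\to\rho^*$ as $q\to\infty$. On the other hand, suppose that $(1+\eta)^{-(q+1)}\le\eta\beta$. Markov's inequality and $\Psi_q\le\Psi_\infty$ show that a $(\rho,\varepsilon)$-fair classifier for $q$ is $((1+\eta)\rho,(1+\eta)\varepsilon)$-fair for $q=\infty$, with $\beta$ replaced by $(1+\eta)\beta$. If $\rho<\rho^*$, Theorem 2 applies for small enough $\eta$.

### 4.3 Discussion

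**The cost comes from the combination.** Take $d=m$, $\alpha=m^{-1/2}$, $\beta=2\alpha$ and a small constant $\varepsilon$.

- Without attackers, every user can receive error $\mathrm{OPT}+\varepsilon$ from $\tilde O(m)$ samples [8].
- With attackers and the average objective $q=0$, empirical risk minimization on $O(m)$ samples from uniformly chosen users attains $\mathrm{OPT}+\alpha+\varepsilon$, by standard uniform convergence.
- With attackers and max-min fairness, ratio $2.01$ takes $\tilde O(m)$ samples, whereas ratio $1.99$ takes $m^{1+\Omega(1)}$.

**The advantage of NBS.** A symmetric trimmed mean corresponds to $\sigma=\theta\approx r$ in Lemma 1. It yields the ratio $(\beta-\alpha)/(\beta-2\alpha)$ and requires $\beta>2\alpha$. Screening by distance from an anchor removes almost nothing at the near end, which gives $\beta/(\beta-\alpha)$. By Theorem 2, no other rule does better with logarithmic overhead. This gives a precise sense in which the screening idea advocated in [1] is optimal.

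**Where the constant comes from.** Let slightly more than $k$ users ask for label $0$ in different regions. The server must oblige some of them. Yet an $r$ fraction of them may be lying, in which case the best hypothesis predicts $1$ on an $r$ fraction of the regions. A user who needs label $1$ on several of the obliged regions then suffers $1/(1-r)$ times the benchmark error. Choosing the regions safely requires information that only a few unknown users hold, and finding those users is expensive.

**Limitations.** The results concern sample complexity. The Select step is not computationally efficient in general, and the server sees samples instead of gradients. The lower bounds are asymptotic, with unoptimized constants. We do not determine the behavior at $\rho=\rho^*$, the exact exponent in the middle regime, or the best ratio for bounded $q$.

## 5 Conclusion

Under arbitrary heterogeneity, max-min fairness and Byzantine robustness can be certified together with logarithmic overhead for every ratio above $\beta/(\beta-\alpha)$, and for no ratio below it. Norm-based screening of anchored votes attains this threshold. Whether a computationally efficient method attains it for natural hypothesis classes remains open.

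# Appendices

## A Proof of Lemma 1

Replacing $v$ and $z_0$ by $1-v$ and $1-z_0$ in (2) replaces $G$ by $1-G$. Hence, with $e=\frac1T\sum_{t=1}^T|z_t-y|$,
$$|G-y|=\mathrm{clip}\left(\frac{e-\theta+(\theta-\sigma)|z_0-y|}{1-\theta-\sigma}\right).$$
Counting the correct votes in $\Gamma$ gives $1-e\ge\frac{|\Gamma|}T(1-\bar e)$.

If $|\Gamma|\ge(1-\theta)T$, then $e-\theta\le(1-\theta)\bar e$, which proves (3). If $|\Gamma|\ge(1-\sigma)T$, the numerator is at most $e-\sigma\le(1-\sigma)\bar e$, which proves (4). ∎

## B Proof of Lemma 2

We use the relative approximation theorem of [19], in the form given in [20].

> Let a family of events have VC dimension at most $D$, and let $\xi,\chi,\zeta'\in(0,1/2)$. Draw at least $C_0(D\ln(1/\chi)+\ln(1/\zeta'))/(\xi^2\chi)$ independent samples from $\mathsf P$, where $C_0$ is universal. With probability at least $1-\zeta'$, the empirical measure satisfies $|\hat{\mathsf P}(E)-\mathsf P(E)|\le\xi\max\{\mathsf P(E),\chi\}$ for every event $E$ in the family.

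Let $\mathsf P$ draw $i$ proportionally to $w_i$ and then draw $(x,y)\sim\mathcal D_i$. For Byzantine $i$, use a fixed dummy sample. For $S\subseteq\mathcal M$ and $h\in\mathcal H$, consider the events
$$E_S=\{i\in S\},\qquad E_{S,h}=\{i\in S,\ h(x)\ne y\}.$$
Byzantine answers do not affect their empirical frequencies. By Sauer's lemma, these events have at most $2^{m+1}(en/d)^d$ traces on $n\ge d$ points, so their VC dimension is $O(d+m)$. Apply the theorem with $\xi=\lambda/3$, noting that $(1+\xi)/(1-\xi)\le1+\lambda$.

Suppose its conclusion holds but (a) or (b) fails for some $(h,b)$. By pigeonhole, the offending users include a set $S$ with a common budget $u\in\Lambda$ and weight at least $\lambda f/|\Lambda|$. Both $\mathsf P(E_S)$ and $u\,\mathsf P(E_S)$ are then at least $\chi$.

If (a) fails, then $\mathsf P(E_{S,h})\le u\,\mathsf P(E_S)$, so
$$\hat{\mathsf P}(E_{S,h})\le(1+\xi)u\,\mathsf P(E_S)\le(1+\lambda)u\,\hat{\mathsf P}(E_S).$$
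This is impossible because every user in $S$ rejects.

If (b) fails, then $\mathsf P(E_{S,h})>(1+\lambda)^2u\,\mathsf P(E_S)\ge\chi$, so
$$\hat{\mathsf P}(E_{S,h})>(1-\xi)(1+\lambda)^2u\,\mathsf P(E_S)\ge(1+\lambda)u\,\hat{\mathsf P}(E_S).$$
This is impossible because no user in $S$ rejects. ∎

## C Proof of Theorem 1

**Parameters.** Choose $\kappa\le1/10$ so small that $\theta+\sigma<1$ and
$$\frac{(1+\lambda)^6(1+\theta)^{1/(q+1)}}{1-\theta-\sigma}\le\rho. \tag{5}$$
As $\kappa\to0$, the left side tends to $\rho_q$ uniformly in $q$. So $\kappa$ can be chosen to depend only on $r$ and $\eta$.

Put $\zeta'=\zeta/(2T|\Lambda|)$. Take $R$ from Lemma 2 with $W=3f/\lambda$, and take $R'=\lceil8\ln(m/\zeta')/(\lambda^2\varepsilon_0)\rceil$. The algorithm makes at most $T|\Lambda|(R+mR')$ requests. Since $|\Lambda|=O(\log(2/\varepsilon))$ and $\alpha\ge1/m$, this is within the stated bound. The algorithm always returns, because no user rejects budgets equal to $\max\Lambda\ge1$.

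By the multiplicative Chernoff bounds, in each round, with probability at least $1-\zeta'$, every honest user satisfies
$$a_{i,t}=1\ \Rightarrow\ \ell_i(h_t)>(1+\lambda)^2b_{i,t},\qquad a_{i,t}=0\ \Rightarrow\ \ell_i(h_t)\le(1+\lambda)^4b_{i,t}. \tag{6}$$

**Step 1: the total weight stays small.** Let $W_t=\sum_iw_{i,t}$, so that $W_1=f$. Suppose that $W_t\le3f/\lambda$, that round $t$ is completed, and that (6) and the conclusions of Lemma 2 hold in it.

Define $e_{i,t}=w_{i,t}a_{i,t}(1-c_{i,t})$. By (6) and Lemma 2(b),
$$\sum_{i\in\mathcal M}e_{i,t}\le\lambda f. \tag{7}$$
All weights are at most $1$, and $w_{i,t}a_{i,t}\le w_{i,t}c_{i,t}+e_{i,t}$. Treating Byzantine and honest users separately gives
$$\sum_iw_{i,t}a_{i,t}\le f+(1+\lambda)f+\lambda f\le3f.$$
Hence $W_{t+1}\le(1-\lambda)(W_t+3f)\le3f/\lambda$.

Each round uses fresh honest samples. By induction and a union bound, with probability at least $1-\zeta$, Lemma 2(a,b), (6) and (7) hold throughout the execution. We work on this event.

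**Step 2: the returned level is small.** Take $h^\circ\in\mathcal H$ with $\Psi_q(\ell_{\mathcal M}(h^\circ))\le\mathrm{OPT}+\varepsilon_0$. For honest $i$, let $b^\circ_i$ be the least element of $\Lambda$ that is at least $\ell_i(h^\circ)$. For Byzantine $i$, let $b^\circ_i=\varepsilon_0$. Then $b^\circ\le(1+\lambda)\ell_{\mathcal M}(h^\circ)+\varepsilon_0\mathbf 1$ coordinatewise, so
$$\varepsilon_0\le\Psi_q(b^\circ)\le(1+\lambda)(\mathrm{OPT}+2\varepsilon_0). \tag{8}$$
By Lemma 2(a), the users rejecting $(h^\circ,b^\circ)$ have weight at most $f+\lambda f$ in every round. So no level $\tau\ge\Psi_q(b^\circ)$ is abandoned. The returned level therefore satisfies $\tau\le(1+\lambda)^2(\mathrm{OPT}+2\varepsilon_0)$, which gives $\hat\tau\le\rho\cdot\mathrm{OPT}+\varepsilon$.

The rest of the proof concerns the returned level.

**Step 3: few complaints are made at low weight.** For $w\in(0,1]$, we have $\ln\min\{2,1/w\}\ge(1-w)\ln2$. So every user, honest or not, satisfies
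$$\ln w_{i,t+1}-\ln w_{i,t}\ge\ln(1-\lambda)+(1-w_{i,t})a_{i,t}\ln2.$$
The left sides sum to at most $\ln(1/\alpha)\le\lambda T$. Since $\lambda\le1/100$,
$$\frac1T\sum_t(1-w_{i,t})a_{i,t}\le\frac{\lambda-\ln(1-\lambda)}{\ln2}\le3\lambda. \tag{9}$$

**Step 4: the exempt set.** Put $y_{i,t}=w_{i,t}c_{i,t}+(1-w_{i,t})a_{i,t}$ and $\bar e_i=\frac1T\sum_te_{i,t}$. The definitions, (9) and the Select step give
$$a_{i,t}\le y_{i,t}+e_{i,t},\qquad \frac1T\sum_ty_{i,t}\le s_i+3\lambda,\qquad \sum_is_i\le(1+\lambda)f. \tag{10}$$
For $i\in A$ we have $3\lambda\le3\kappa s_i$. By the choice of $t^*$,
$$\sum_{i\in A}y_{i,t^*}\le(1+3\kappa)\sum_{i\in A}s_i. \tag{11}$$
Let $K=\{i:s_i>\delta\}$, which is disjoint from $A$, and define
$$L=(K\cap\mathcal M)\ \cup\ \{i\in A\cap\mathcal M:a_{i,t^*}=1\}\ \cup\ \{i\in\mathcal M:\bar e_i>\kappa\}.$$
Bound the first and third sets by Markov's inequality and (7), and the second by (7), (10) and (11). Since $\delta<1$ and $\kappa\le1/10$,
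$$
\begin{aligned}
|L|&\le\frac1\delta\sum_{i\in K}s_i+\Big((1+3\kappa)\sum_{i\in A}s_i+\lambda f\Big)+\kappa f\\
&\le\frac{(1+3\kappa)(1+\lambda)f}{\delta}+2\kappa f\ \le\ \frac{(1+6\kappa)f}\delta\ =\ k .
\end{aligned}
$$

**Step 5: the remaining users.** Fix $i\in\mathcal M\setminus L$, and let $\Gamma_i=\{t:a_{i,t}=0\}$. By (10),
$$1-|\Gamma_i|/T\le s_i+3\lambda+\bar e_i\le s_i+2\kappa.$$
There are two cases.

- If $s_i\le\kappa$, then $|\Gamma_i|\ge(1-\sigma)T$, and we apply (4).
- Otherwise $i\in A$. Then $|\Gamma_i|\ge(1-\theta)T$ and $t^*\in\Gamma_i$, and we apply (3).

In both cases, only rounds in $\Gamma_i$ appear on the right side. Take expectations over $\mathcal D_i$ and use (6) to obtain
$$\ell_i(p)\le\frac{(1+\lambda)^4}{1-\theta-\sigma}\sum_t\mu_{i,t}b_{i,t},$$
with coefficients satisfying
$$\sum_t\mu_{i,t}=1-\sigma,\qquad 0\le\mu_{i,t}\le\frac1T+\theta\,\mathbf 1[t=t^*].$$

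For $q=\infty$, we have $\sum_t\mu_{i,t}b_{i,t}\le\tau$. For finite $q$, Jensen's inequality gives
$$\frac1m\sum_{i\in\mathcal M\setminus L}\Big(\sum_t\mu_{i,t}b_{i,t}\Big)^{q+1}\le\frac1T\sum_t\Psi_q(b_t)^{q+1}+\theta\,\Psi_q(b_{t^*})^{q+1}\le(1+\theta)\tau^{q+1}.$$
In either case, (5) yields $\Psi_q(\ell_{\mathcal M\setminus L}(p))\le\rho\tau/(1+\lambda)^2=\hat\tau$. ∎

## D A reduction for the lower bounds

The lower bounds take $q=\infty$ and $\rho\ge1$, and their notation is independent of the algorithm's.

A **template** consists of a finite set $V$ of cells, a finite set $\mathcal G$ of patterns $g:V\to\{0,1\}$, and a distribution $\nu_i$ on $V\times\{0,1\}$ for each of the $m$ users. Each user is either *inner* or *outer*, and inner users always have label $0$. For $\phi:V\to[0,1]$, write $e_i(\phi)=\mathbb E_{(v,y)\sim\nu_i}|\phi(v)-y|$.

The template has parameters $b,s\in(0,1)$ and $\pi\in(0,1/8]$, and must satisfy three conditions.

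- **(T1)** For every $g\in\mathcal G$, at most $f$ inner users have $e_i(g)>0$.
- **(T2)** Say that $g$ *exposes* an outer user $i$ if $e_i(g)>b$. Each outer user is exposed by at most a $\pi$ fraction of the patterns.
- **(T3)** For every $\phi:V\to[0,1]$, either more than $k$ inner users have $e_i(\phi)>s$, or more than $2k$ outer users have $e_i(\phi)>\rho b+s$.

**Lemma 3.** *Suppose that a template exists, that $\lfloor d/8\rfloor\ge\max\{1,\log_2|\mathcal G|\}$, and that $\varepsilon\le s^2/(3\rho)$. Then $N^*\ge sd/(256\pi\varepsilon)$.*

*Proof.* We hide the exposed users with a random polynomial, as in secret sharing [21]. Put $D=\lfloor d/8\rfloor$ and $\omega=2\varepsilon/s\le1$. Take a prime $Q\ge\max\{8D^2,\rho/\varepsilon\}$.

**The class.** Let $\mathcal X=(V\times\mathbb F_Q^2)\cup\{\bot\}$. The class $\mathcal H$ contains the zero function. For each $g\in\mathcal G$ and each polynomial $P$ over $\mathbb F_Q$ of degree below $D$, it also contains
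$$h_{g,P}(v,z)=g(v)\oplus\mathbf 1[z_2=P(z_1)],\qquad h_{g,P}(\bot)=0.$$
Graphs of such polynomials have VC dimension at most $D$, since $D$ points of a graph determine it. By Sauer's lemma, $\mathcal H$ labels any $8D$ points in at most $2^D(8e)^D+1<2^{8D}$ ways. So its VC dimension is below $d$.

**The null instance.** All users are honest. An inner user draws $(v,y)\sim\nu_i$ and a uniform $z\in\mathbb F_Q^2$, and returns $((v,z),y)$. An outer user does the same with probability $\omega$, and otherwise returns $(\bot,0)$. The zero function shows that $\mathrm{OPT}\le\omega$, so
$$\rho\cdot\mathrm{OPT}+\varepsilon\le\rho\omega+\varepsilon\le s. \tag{12}$$

**The planted instance for $(g,P)$.** The inner users with $e_i(g)>0$ are Byzantine, which (T1) permits. All users answer as in the null instance, with one exception. When an exposed outer user draws $(v,y)$ with $g(v)\ne y$, it takes $z$ uniformly from the graph of $P$. Call such a draw *special*.

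The hypothesis $h_{g,P}$ is correct on special draws. Its error is thus at most $1/Q$ for exposed users and honest inner users, and at most $\omega b+1/Q$ for the other outer users. So in this instance,
$$\rho\cdot\mathrm{OPT}+\varepsilon\le\rho\omega b+2\varepsilon=\omega(\rho b+s). \tag{13}$$

**The null output usually fails on a planted instance.** Consider a protocol that makes at most $N$ requests and succeeds with probability at least $3/4$ on every instance. Run it on the null instance, and choose $g$ uniformly and independently. For its output $p$, put $\phi(v)=\mathbb E_z\,p(v,z)$ with $z$ uniform. Inner users have error $e_i(\phi)$, and outer users have error at least $\omega e_i(\phi)$.

By (12) and (T3), with probability at least $3/4$ more than $2k$ outer users have error above $\omega(\rho b+s)$. By (T2) and Markov's inequality, $g$ exposes more than half of them with probability at most $2\pi\le1/4$. Unexposed outer users are honest and have the same distribution in both instances. By (13), with probability at least $1/2$, the classifier $p$ violates (1) on the planted instance $(g,P)$ for every $P$.

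**Coupling.** Choose $P$ uniformly. In both instances, let exposed users read the values $z$ for their draws with $g(v)\ne y$ from a common tape. The entries are uniform on $\mathbb F_Q^2$ in the null instance and uniform on the graph of $P$ in the planted one.

The values of $P$ at $D$ distinct points are independent and uniform. So the two tapes can be coupled to agree in their first $D$ entries with probability at least $1-D^2/Q\ge7/8$. Share all other randomness. When the tapes agree in this way, the two runs coincide unless the null run reads more than $D$ entries.

The null transcript is independent of $g$. In expectation, it contains at most $\omega N$ samples from outer users with $x\ne\bot$. By (T2), the null run reads at most $\pi\omega N$ tape entries in expectation.

The protocol therefore fails on a random planted instance with probability at least
$$\frac12-\frac18-\frac{\pi\omega N}{D}.$$
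This must be at most $1/4$. Since $D\ge d/16$, we get $N\ge D/(8\pi\omega)\ge sd/(256\pi\varepsilon)$. ∎

## E Proof of Theorem 2

Since $\rho(1-r)<1$, we can choose $\eta\in(0,1/8]$ with
$$\rho(1-r+4\eta)<1-2\eta. \tag{14}$$
Set
$$n=\lfloor\eta\ln(1/\beta)\rfloor,\qquad b=1-r+4\eta,\qquad s=\eta,\qquad \pi=e^{-2\eta^3n}.$$
For small enough $\alpha$, we have $n\ge1/\eta$, $\pi\le1/8$ and $2^n\le1/(4\beta)$. The hypothesis on $m$ and $d$ gives $n\le\eta k$ and $n\le\lfloor d/8\rfloor$.

**The template.** Let $V=\{1,\dots,n\}$. For each cell $v$, create $n_0=\lceil k/((1-\eta)n)\rceil$ inner users with the point mass at $(v,0)$. Their total number is
$$nn_0\le\frac k{1-\eta}+\eta k\le\frac k{1-2\eta}.$$

Let $u=\lceil\eta n\rceil$. For each $S\subseteq V$ of size $u$, create $\lfloor3k\rfloor>2k$ outer users whose distribution is uniform on $S\times\{1\}$. This uses at most $2k+3k2^n\le4k2^n\le m$ users in total. Any remaining users copy an outer user.

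The patterns are the indicators of all subsets of $V$ of size $j=\lfloor f/n_0\rfloor$. There are at most $2^n$ of them, and
$$1\ \ge\ \frac jn\ \ge\ r(1-2\eta)-\frac1n\ \ge\ r-3\eta.$$

**Verification.** Condition (T1) holds because $jn_0\le f$.

For (T2), the user associated with $S$ is exposed only if the pattern contains less than an $r-4\eta$ fraction of $S$. This is at least $\eta$ below the mean. By Hoeffding's inequality for sampling without replacement [22], its probability is at most $e^{-2\eta^2u}\le\pi$.

For (T3), first suppose that fewer than $u$ cells have $\phi(v)\le s$. Then more than $(1-\eta)n$ cells have $\phi(v)>s$, and they carry more than $k$ inner users. Otherwise, take a set $S$ of $u$ cells on which $\phi\le s$. By (14), its outer users have $e_i(\phi)\ge1-\eta>\rho b+s$.

For $\varepsilon\le\eta^2/(3\rho)$, Lemma 3 now gives
$$N^*\ge\frac{\eta}{256}\,e^{2\eta^3n}\,\frac d\varepsilon\ \ge\ \frac\eta{512}\,\beta^{-2\eta^4}\,\frac d\varepsilon .$$
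Since $\beta=\alpha/r$, this is at least $\alpha^{-\eta^4}d/\varepsilon$ for small enough $\alpha$. ∎

## F Proof of Theorem 3

### F.1 Upper bound

Choose $\lambda\le1/100$ with $(1+2\lambda)\alpha\le\beta$ and $(1+\lambda)^3\le\rho$. Define $\varepsilon_0$ and $\Lambda$ as in Section 3.2. Apply Lemma 2 once, with all weights equal to $1$, $W=m$ and $\zeta'=1/4$. This uses the stated number of samples.

Among the pairs $(h,b)$ rejected by at most $(1+\lambda)f$ users, choose one minimizing $\Psi_q(b)$, and return $h$. By Lemma 2(a), the pair $(h^\circ,b^\circ)$ from (8) is eligible. By Lemma 2(b), all but $(1+2\lambda)f\le k$ honest users have $\ell_i(h)\le(1+\lambda)^2b_i$. The objective on these users is at most
$$(1+\lambda)^3(\mathrm{OPT}+2\varepsilon_0)\le\rho\cdot\mathrm{OPT}+\varepsilon. \qquad ∎$$

### F.2 Lower bound

The template uses the biased long code [23] and a four-point test related to direct sum testing [24]. Outer users force $\phi$ to be nearly linear with small coefficients. A nonnegative function of this kind cannot vanish on most cells, so it fails too many inner users.

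Set
$$\gamma=\frac r{200},\qquad t=\frac\gamma2,\qquad s=\frac t4,\qquad b=\frac12,\qquad n=\Big\lfloor\frac1{40\beta}\Big\rfloor,\qquad \pi=\frac1n.$$
Since $\rho\le1+t/2$, we have $\rho b+s\le(1+t)/2$. Take $\alpha$ small enough that $\beta\le t^2/16$. In particular, $n\ge8$.

**The template.** Let $V=\{0,1\}^n$, and let $\mu$ be the product measure in which each coordinate has mean $\gamma$. The patterns are $g_j(v)=v_j$ for $j=1,\dots,n$.

For each $v$, create $\lceil100k\,\mu(v)\rceil$ inner users with the point mass at $(v,0)$. The outer users are of three kinds.

1. *Mean test.* There are $\lfloor3k\rfloor$ users who draw $(v,1)$ with $v\sim\mu$ with probability $1/(2(1-\gamma))$, and otherwise draw $(\mathbf 0,0)$.
2. *Coordinate tests.* For each $j$, there are $\lfloor3k\rfloor$ users who pick a uniform bit $a$, draw $v\sim\mu$ conditioned on $v_j=a$, and use label $1-a$. Another $\lfloor3k\rfloor$ users do the same with label $a$.
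3. *Four-point tests.* Draw $v,v'\sim\mu$ independently. Swap $v_j$ and $v'_j$ with probability $1/2$, independently for each $j$, to obtain $u,u'$. For each quadruple $(v,v',u,u')$, of probability $\varrho$ say, create $\lceil\varrho m/4\rceil$ users. Each of them draws one of $(v,0),(v',0),(u,1),(u',1)$ uniformly.

The number of users is at most $103k+6kn+m/4+2\cdot16^n$, which is at most $m$ for large $m$. Any remaining users copy the mean test.

**Conditions (T1) and (T2).** Pattern $g_j$ errs on at most $100k\gamma+2^n=f/2+2^n$ inner users. This is at most $f$ for large $m$, so (T1) holds.

Pattern $g_j$ has error exactly $1/2$ on every outer user, except for the coordinate tests with index $j$. So each outer user is exposed by at most one pattern, which gives (T2).

**Condition (T3).** Suppose that at most $2k$ outer users have $e_i(\phi)>\rho b+s$. We show that more than $k$ inner users have $e_i(\phi)>s$. Expectations below are with respect to $\mu$. Put
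$$M=\mathbb E\phi,\qquad \lambda_j=\mathbb E[\phi\mid v_j=1]-\mathbb E[\phi\mid v_j=0].$$

Each test of the first two kinds has more than $2k$ copies, so its error is at most $(1+t)/2$. The mean test gives $1-M\le(1+t)(1-\gamma)$, and the coordinate tests have errors $(1\pm\lambda_j)/2$. Hence
$$M\ge\gamma-t=t,\qquad |\lambda_j|\le t\quad\text{for all }j. \tag{15}$$

A four-point test has error $\frac12+\frac\Delta4$, where $\Delta=\phi(v)+\phi(v')-\phi(u)-\phi(u')$. Therefore $\frac m4\Pr[\Delta>2t]\le2k$, that is, $\Pr[\Delta>2t]\le8\beta$. The pairs $(v,v')$ and $(u,u')$ are exchangeable, so $\Delta$ is symmetric. Since $|\Delta|\le2$,
$$\mathbb E\Delta^2\le4t^2+64\beta\le8t^2.$$

Write $\phi=\sum_{S\subseteq\{1,\dots,n\}}\phi_S$, where $\phi_S$ is a multiple of $\prod_{j\in S}(v_j-\gamma)$. These terms are orthogonal. The vectors $v,v'$ are independent, and so are $u,u'$. Each of $u,u'$ is obtained from each of $v,v'$ by resampling every coordinate with probability $1/2$. So each of the four cross covariances equals $\sum_{S\ne\emptyset}2^{-|S|}\|\phi_S\|_2^2$, and
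$$\mathbb E\Delta^2=4\sum_{S\ne\emptyset}\big(1-2^{1-|S|}\big)\|\phi_S\|_2^2\ \ge\ 2\sum_{|S|\ge2}\|\phi_S\|_2^2 .$$
We thus have an orthogonal decomposition
$$\phi=M+Y+Z,\qquad Y=\sum_j\lambda_j(v_j-\gamma),\qquad \|Z\|_2\le2t\le2M.$$

Since $\phi\ge0$, we have $\mathbb E|\phi-M|\le2M$, and therefore $\mathbb E|Y|\le4M$. By (15), $Y$ is a sum of independent centered variables bounded by $M$. Writing $\varsigma^2=\mathbb EY^2$, this gives $\mathbb EY^4\le3\varsigma^4+M^2\varsigma^2$. By Hölder's inequality,
$$\varsigma^6\le(\mathbb E|Y|)^2\,\mathbb EY^4\le16M^2\big(3\varsigma^4+M^2\varsigma^2\big).$$
It follows that $\varsigma^2\le49M^2$, and so $\mathbb E\phi^2\le54M^2$.

Since $s\le M/4$, the Paley–Zygmund inequality gives
$$\Pr[\phi>s]\ \ge\ \Pr[\phi>M/4]\ \ge\ \frac{9}{16}\cdot\frac1{54}=\frac1{96}.$$
So at least $100k/96>k$ inner users have $e_i(\phi)>s$, which proves (T3).

For $\varepsilon\le s^2/6$ and $d\ge8\lceil\log_2n\rceil$, Lemma 3 gives $N^*\ge snd/(256\varepsilon)$. Since $s=r/1600$ and $n\ge r/(80\alpha)$, this is at least $c(r)\,d/(\alpha\varepsilon)$. ∎
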